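\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sE}{\mathcal{E}}

\title{Sharp converse bounds for compression and quantization\\ from the pairwise distortion distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{pairwise distortion distribution (PDD)} of a source is the law of the distortion between two independent samples. It is known to bound the R\'enyi information dimension and the error of random codebooks drawn from the source. We give PDD bounds with optimal constants that hold for every code and at every distortion level. The Chernoff exponent of the PDD exceeds Shannon's rate-distortion function by at most a constant that depends only on the distortion measure. For every $\ell_p^p$ distortion we characterize the best constant per dimension, which is also the worst-case rate loss of random codebooks. It is $\frac12\log_2\frac43$ bit for squared error and $\log_2\frac54$ bit for absolute error. For squared error, the resulting bound is optimal source by source, up to logarithmic terms. We also bound the error of every finite codebook by the PDD itself, and find the best dimension-free constant for squared error and a power-law PDD.
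\end{abstract}

\section{Introduction}

Before a compressor is trained, one would like to know which pairs of rate and distortion are out of reach. Shannon's rate-distortion function $R(D)$ answers this question, but it is hard to obtain from data. Its standard lower bounds need either a differential entropy or a uniform bound on the probabilities of all small balls \cite{KD,RBK}.

Nuzman, Chae, Mestav and Mitra \cite{NCMM} proposed to work with the pairwise distortion distribution $F$, an extension of the correlation integral \cite{GP} that can be estimated from pairs of samples. They proved that
\begin{equation}\label{eq:old}
\nu\,d_P\le d_I
\qquad\text{and}\qquad
\mu_L\ge\int_0^\infty(1-F(r))^L\,dr .
\end{equation}
In the first inequality the distortion is the $\nu$th power of a $p$-norm, $d_P$ is the exponent of $F$ at zero, and $d_I$ is the R\'enyi information dimension (RID). It controls only the leading term of $R(D)$ as $D\to0$. In the second, $\mu_L$ is the error of random codebook quantization (RCQ) with $L$ codewords drawn from the source. That inequality fails for designed codebooks, as a source uniform on $L\ge2$ points shows. Chen, Nuzman and Jalali \cite{CNJ} added an upper bound on $\mu_L$ and further comparisons of dimensions.

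Related quantities appear in the study of approximate string matching \cite{SG,LS,YK,DK}. The Chernoff exponent $J$ of the PDD is a lower bound on the rate $R_Q$ that RCQ needs on long blocks. One has $R_Q(2D)\le R(D)$ for metric distortions by the argument of Steinberg and Gutman \cite{SG}, and for squared error by that of Blau and Michaeli \cite{BM}. For squared error, removing the factor $2$ by quantizing the residual costs half a bit per dimension. Half a bit is also the guarantee for entropy-coded Gaussian codebooks \cite{KZ}.

In this paper we determine the exact trade-off between the loss in distortion and the loss in rate. For every source, every symmetric distortion measure and all $D,\lambda>0$, we prove
\[
J(\lambda D)\le R_Q(\lambda D)\le R(D)+\log K(\lambda),
\]
where $K$ does not depend on the source (Proposition~\ref{prop:main}). This implies the first inequality in \eqref{eq:old}. For every $\ell_p^p$ distortion and every $\lambda$, the resulting constant per dimension is best possible (Proposition~\ref{prop:K}). In particular, on $\Real^N$,
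\begin{equation}\label{eq:headline}
R(D)\ge J(D)-\tfrac N2\log\tfrac43\quad\text{(squared error)},\qquad
R(D)\ge J(D)-N\log\tfrac54\quad\text{(absolute error)}.
\end{equation}
The losses are about $0.2075$ and $0.3219$ bit per dimension. We then give counterparts of the second inequality in \eqref{eq:old} that hold for all codebooks (Proposition~\ref{prop:code}). For squared error we prove two further optimality statements, one for each individual source (Proposition~\ref{prop:twin}) and one for each power law (Corollary~\ref{cor:power}).

The closest recent work is the Gaussian extremal inequality for self-couplings of Zou, Chen, \"Ozg\"ur and Wang \cite{ZCOW}, which arises in rate-distortion-perception theory. Gaussian extremality, applied conditionally on the reproduction, is another route to the squared-error case of Proposition~\ref{prop:main}, so the key fact behind that case is theirs. Our proof does not use it. To our knowledge, the inequality for general distortions, the optimality results for the PDD, and the codebook bounds are new.

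\section{Background}

Throughout, $X\sim\sD$ is a random vector in $\Real^N$, and $X_1,X_2$ are independent copies of it. The distortion $\rho:\Real^N\times\Real^N\to[0,\infty)$ is Borel and symmetric, with $\rho(x,x)=0$. A \emph{norm power} is a distortion $\|x-y\|^\nu$, with any norm and any $\nu>0$. Squared error is $\|x-y\|_2^2$ and absolute error is $\|x-y\|_1$. Logarithms are natural unless bits are named.

\begin{definition}[PDD and pairwise dimension \cite{NCMM}]
The PDD is $F(r)=P[\rho(X_1,X_2)\le r]$. The pairwise dimension is $d_P=\lim_{r\to0}\log F(r)/\log r$, when the limit exists.
\end{definition}

The Laplace transform and the Chernoff exponent of the PDD are
\[
M(s)=\E\,e^{-s\rho(X_1,X_2)},\qquad J(r)=\sup_{s\ge0}\{-\log M(s)-sr\}.
\]
Both depend only on $F$, and $F(r)\le e^{-J(r)}$.

A codebook $\sC=\{c_1,\dots,c_L\}$ has mean distortion $\mu(\sC)=\E\min_n\rho(X,c_n)$. The rate-distortion function is $R(D)=\inf\{I(X;Y):\E\rho(X,Y)\le D\}$. If $\mu(\sC)\le D$, then $\log L\ge R(D)$.

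For RCQ, put
\[
g_s(x)=\E\,e^{-s\rho(x,X_2)},\qquad R_Q(D)=\sup_{s\ge0}\{-\E\log g_s(X)-sD\}.
\]
This function has the following operational meaning \cite{DK}. Let $\rho$ be a norm power, and let $0<D<\E\rho(X_1,X_2)<\infty$. Given a block of $n$ independent source vectors, a codeword drawn from $\sD^n$ lies within total distortion $nD$ of the block with probability $e^{-nR_Q(D)+o(n)}$, almost surely. Thus $R_Q(D)$ is the rate that RCQ needs on long blocks. Our proofs use only the formula for $R_Q$.

\section{PDD-based converse framework}

The bounds are governed by one constant attached to the distortion measure.

\begin{definition}[Loss factor]
For a nonnegative measure $m$ on $\Real^N$, let $\sE_s(m)=\iint e^{-s\rho(x,x')}\,m(dx)\,m(dx')$. For $\lambda>0$, the \emph{loss factor} $K(\lambda)\in[1,\infty]$ is the smallest constant such that
\begin{equation}\label{eq:K}
\Big(\int e^{-\lambda s\rho(x,y)/2}\,m(dx)\Big)^2\le K(\lambda)\,\sE_s(m)
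\end{equation}
for all $s>0$, all $y\in\Real^N$ and all finite nonnegative measures $m$.
\end{definition}

By monotone convergence, it is enough to check \eqref{eq:K} for compactly supported $m$, and it then holds for all $\sigma$-finite $m$. For a norm power, the change of variable $x\mapsto s^{1/\nu}(x-y)$ reduces \eqref{eq:K} to $s=1$ and $y=0$. In the language of potential theory, $K$ is a weighted capacity. A similar energy minimization describes symmetric entropic transport \cite{Feydy}.

\subsection{Connection between PDD, RCQ and the rate-distortion function}

\begin{proposition}\label{prop:main}
For every source and all $D,\lambda>0$,
\begin{equation}\label{eq:main}
J(\lambda D)\le R_Q(\lambda D)\le R(D)+\log K(\lambda).
\end{equation}
\end{proposition}

\noindent\textbf{Remark.} No density, moment or regularity assumption is made. The left inequality is the long-block form of the RCQ bound in \eqref{eq:old}. The right inequality transfers it to all codes.

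\begin{proof}
Since $M(s)=\E g_s(X)$, the left inequality is Jensen's inequality.

For the right one, assume $K(\lambda)<\infty$. Take $(X,Y)$ with $\E\rho(X,Y)\le D$ and $I(X;Y)<\infty$. Let $Q$ be the law of $Y$, and let $\ell(x,y)$ be the density of $(X,Y)$ with respect to $\sD\times Q$. Fix $s>0$ and define
\[
m_y(dx)=\sqrt{\ell(x,y)/g_s(x)}\;\sD(dx).
\]
For almost every $x$ we have $\int\ell(x,y)\,Q(dy)=1$. By Cauchy--Schwarz, $\int\sqrt{\ell(x,y)\ell(x',y)}\,Q(dy)\le1$ for almost every $(x,x')$. Hence
\[
\int\sE_s(m_y)\,Q(dy)
\le\E\frac{e^{-s\rho(X_1,X_2)}}{\sqrt{g_s(X_1)g_s(X_2)}}
\le\E\Big[e^{-s\rho(X_1,X_2)}\Big(\frac1{2g_s(X_1)}+\frac1{2g_s(X_2)}\Big)\Big]=1,
\]
where the last step uses the symmetry of $\rho$. Now apply \eqref{eq:K} to each $m_y$, integrate over $y$, and use Jensen's inequality twice:
\begin{align*}
K(\lambda)&\ge\int\Big(\int e^{-\lambda s\rho(x,y)/2}\,m_y(dx)\Big)^2Q(dy)
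\ge\bigg(\E\frac{e^{-\lambda s\rho(X,Y)/2}}{\sqrt{g_s(X)\,\ell(X,Y)}}\bigg)^2\\
&\ge\exp\big(-\lambda sD-\E\log g_s(X)-I(X;Y)\big).
\end{align*}
The last step is valid because $-\log g_s\ge0$, while $\rho(X,Y)$ and $\log\ell(X,Y)$ are integrable. Therefore
\[
-\E\log g_s(X)-s\lambda D\le I(X;Y)+\log K(\lambda).
\]
This also holds for $s=0$. Take the supremum over $s$ and the infimum over $Y$.
\end{proof}

We next evaluate the loss factor and show that it is the right constant. For $\rho(x,y)=\|x-y\|_p^p$ on $\Real^N$, we write it as $K_N$.

\begin{proposition}\label{prop:K}
Let $\lambda>0$.
\begin{enumerate}
\item[(a)] For a norm power, with $\bar\nu=\max(\nu,1)$, we have $K(2^{\bar\nu})=1$ and $K(\lambda)\le(1+2\lambda^{-1/\bar\nu})^{N\bar\nu/\nu}$.
\item[(b)] For $\rho(x,y)=\|x-y\|_p^p$ with $1\le p<\infty$, the smallest $\kappa$ such that $J(\lambda D)\le R(D)+N\kappa$ for all $N$, all sources on $\Real^N$ and all $D>0$ is
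\[
\kappa_p(\lambda)=\sup_N\tfrac1N\log K_N(\lambda).
\]
The same holds with $R_Q$ in place of $J$.
\item[(c)] If $1\le p\le2$, then $K_N=K_1^N$, and so $\kappa_p=\log K_1$. For $0<\lambda\le2$,
\begin{equation}\label{eq:values}
K_1(\lambda)=\Big(\lambda-\frac{\lambda^2}4\Big)^{-1/2}\quad(p=2),\qquad
K_1(\lambda)=\frac1\lambda+\frac\lambda4\quad(p=1).
\end{equation}
\end{enumerate}
\end{proposition}

\noindent\textbf{Remark.} Setting $\lambda=1$ in \eqref{eq:values} gives \eqref{eq:headline}. Setting $\lambda=2$ gives the earlier bound $R_Q(2D)\le R(D)$.

\begin{proof}
Write $f(x)=\rho(x,0)$ and $\sE=\sE_1$. For a nonzero finite measure $m$ of compact support, put
\[
Z=\int e^{-\lambda f/2}\,dm,\qquad \pi=Z^{-1}e^{-\lambda f/2}\,m,\qquad D_m=\int f\,d\pi .
\]
Then $\pi$ is a probability measure, and $K(\lambda)=\sup_mZ^2/\sE(m)$.

\emph{(a)} The first claim follows from $f(x-x')\le2^{\bar\nu-1}(f(x)+f(x'))$.

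For the second, we may assume $D_m>0$, since otherwise $Z^2=\sE(m)$. Let $U\sim\pi$. Let $W$ be independent of $U$, with density proportional to $e^{-af}$, where $a$ is chosen so that $\E f(W)=2^{-\bar\nu}\lambda D_m$. Set $V=U+W$, and let $U'$ be a conditionally independent copy of $U$ given $V$. The functional $(\E f(\cdot))^{1/\bar\nu}$ satisfies the triangle inequality, so
\[
\E f(U-U')\le\lambda D_m,\qquad \E f(V)\le(1+2\lambda^{-1/\bar\nu})^{\bar\nu}\,\E f(W).
\]
Among vectors with a given value of $\E f$, a multiple of $W$ maximizes the differential entropy $h$. Thus
\[
I(U;U')\le I(U;V)=h(V)-h(W)\le\frac{N\bar\nu}{\nu}\log(1+2\lambda^{-1/\bar\nu}).
\]
Finally, the Gibbs variational inequality, applied to the law of $(U,U')$, gives
\[
\log\frac{\sE(m)}{Z^2}=\log\iint e^{-f(x-x')+\lambda(f(x)+f(x'))/2}\,\pi(dx)\,\pi(dx')
\ge-\E f(U-U')+\lambda D_m-I(U;U').
\]
Hence $\log(Z^2/\sE(m))\le I(U;U')$, which proves the claim.

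\emph{(b)} By Proposition~\ref{prop:main}, the constant $\kappa_p(\lambda)$ works for both $J$ and $R_Q$. Since $J\le R_Q$, it remains to show that no smaller constant works for $J$. Fix $m$ on $\Real^N$ as above, and let
\[
T_n=\big\{x\in\Real^{nN}:\big|\,\|x\|_p^p-nD_m\big|\le n^{2/3}\big\}.
\]
By Chebyshev's inequality, $\pi^{\otimes n}(T_n)\to1$. Take as the source the normalized restriction of $m^{\otimes n}$ to $T_n$, and put $D=nD_m+n^{2/3}$. The reproduction $Y=0$ shows that $R(D)=0$. Moreover,
\[
M(1)\le\frac{\sE(m)^n}{m^{\otimes n}(T_n)^2},\qquad
m^{\otimes n}(T_n)\ge Z^ne^{\lambda(nD_m-n^{2/3})/2}\,\pi^{\otimes n}(T_n).
\]
It follows that
\[
J(\lambda D)\ge-\log M(1)-\lambda D\ge n\log\frac{Z^2}{\sE(m)}-2\lambda n^{2/3}-o(1).
\]
Divide by the dimension $nN$, let $n\to\infty$, and take the supremum over $m$ and $N$.

\emph{(c)} For $p\le2$, the kernel $e^{-|x-x'|^p}$ on $\Real$ is positive definite \cite{Sch}. It therefore equals $\langle\Phi(x),\Phi(x')\rangle$ for a continuous map $\Phi$ into the unit sphere of a real Hilbert space. Put $u=\lambda/2$ and $\phi(x)=e^{-u|x|^p}$.

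A convex combination $\sum_ia_i\Phi(x_i)/\phi(x_i)$ has squared norm $\sE(m)$, where $m=\sum_ia_i\delta_{x_i}/\phi(x_i)$ satisfies $\int\phi\,dm=1$. This squared norm is thus at least $1/K_1$, which is positive by (a). Let $z$ be the point of least norm in the closure of the set of these combinations. Then $\|z\|^2\ge1/K_1$, and the projection theorem gives $\langle z,\Phi(x)\rangle\ge\|z\|^2\phi(x)$ for all $x$. Multiply over the $N$ coordinates and integrate against a finite measure $m$ on $\Real^N$:
\[
\|z\|^{2N}\int e^{-\lambda f/2}\,dm\le\Big\langle z^{\otimes N},\int\Phi(x_1)\otimes\dots\otimes\Phi(x_N)\,m(dx)\Big\rangle\le\|z\|^N\sE(m)^{1/2}.
\]
Hence $K_N\le\|z\|^{-2N}\le K_1^N$. Product measures give the reverse inequality.

To compute $K_1$, suppose that a finite nonnegative measure $\eta$ satisfies $\int e^{-|x-x'|^p}\eta(dx')=\phi(x)$ for all $x$. By Cauchy--Schwarz, $(\int\phi\,dm)^2\le\sE(\eta)\sE(m)$, with equality at $m=\eta$. So $K_1=\sE(\eta)=\int\phi\,d\eta$. For $u=1$, take $\eta=\delta_0$. For $0<u<1$, direct convolution shows that we can take
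\[
\eta(dx)=\frac{e^{-ux^2/(1-u)}}{\sqrt{\pi(1-u)}}\,dx\quad(p=2),\qquad
\eta(dx)=u\,\delta_0(dx)+\frac{1-u^2}2e^{-u|x|}\,dx\quad(p=1).
\]
These give $\int\phi\,d\eta=(u(2-u))^{-1/2}$ and $(1+u^2)/(2u)$ respectively, which is \eqref{eq:values}.
\end{proof}

\subsection{Connection between PDD and arbitrary codebooks}

We now turn to a single codebook of fixed size. For a given norm, let $\tau$ be the largest number of points in the closed unit ball whose pairwise distances all exceed $1$. Comparing volumes gives $\tau\le3^N$.

\begin{proposition}\label{prop:code}
Let $\rho$ be a norm power, and let $\sC$ be any codebook with $L$ codewords. For all $r,\lambda>0$,
\begin{equation}\label{eq:excess}
P\big[\min_n\rho(X,c_n)\le r\big]^2\le L\min\big\{\tau F(r),\;K(\lambda)e^{-J(\lambda r)}\big\}.
\end{equation}
The constant $\tau$ in \eqref{eq:excess} cannot be lowered for any norm, $N$ or $L$. Consequently,
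\begin{equation}\label{eq:integral}
\mu(\sC)\ge\int_0^\infty\Big(1-\sqrt{\tau LF(r)}\Big)_+dr .
\end{equation}
For squared error there is also the dimension-free bound
\begin{equation}\label{eq:free}
\mu(\sC)\ge\frac12\sup_{t>0}\bigg\{t-\Big(2L\int_0^t(t-r)F(r)\,dr\Big)^{1/2}\bigg\}.
\end{equation}
\end{proposition}

\noindent\textbf{Remark.} For the Euclidean norm, finding $\tau$ is a spherical-code problem at angle $60^\circ$. Passing from $F$ to $e^{-J}$ replaces $\tau$, under squared error, by the explicit number $(4/3)^{N/2}$. The use of Tur\'an's theorem for independent vectors below is due to Katona \cite{Kat}. The weight $\omega$ below is the normalized cluster matrix from relaxations of $k$-means \cite{PW}.

\begin{proof}
Let $V_1,\dots,V_L$ be the nearest-codeword cells, with ties broken by index. Put $A_n=\{x\in V_n:\rho(x,c_n)\le r\}$. By Cauchy--Schwarz, the left side of \eqref{eq:excess} is at most $L\sum_n\sD(A_n)^2$. We bound this sum in two ways.

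Suppose $\sD(A_n)>0$. Draw $k$ independent points from $\sD$ conditioned on $A_n$, and join two of them when their distortion is at most $r$. This graph has no independent set of size $\tau+1$. By Tur\'an's theorem it has at least $k(k-\tau)/(2\tau)$ edges. Taking expectations and letting $k\to\infty$, we see that a given pair is joined with probability at least $1/\tau$. Hence $F(r)\ge\sum_n\sD(A_n)^2/\tau$.

Next, apply \eqref{eq:K} with $y=c_n$ and $m=\sD|_{A_n}$, and sum over $n$. This gives $e^{-\lambda sr}\sum_n\sD(A_n)^2\le K(\lambda)M(s)$. Optimizing over $s$ completes the proof of \eqref{eq:excess}, and \eqref{eq:integral} follows by integrating the tail probability.

To see that $\tau$ is optimal, let $\sD$ be uniform on $L$ distant translates of a configuration attaining $\tau$, and use the $L$ centers as codewords. At $r=1$ the left side of \eqref{eq:excess} is $1$, and $F(1)=1/(L\tau)$.

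For \eqref{eq:free}, assume $\mu(\sC)<\infty$ and discard cells of probability zero. Put
\[
\omega=\sum_n\frac{1\{X_1\in V_n,\,X_2\in V_n\}}{\sD(V_n)},\qquad \xi=\|X_1-X_2\|_2^2 .
\]
Then $\E\omega=1$ and $\E\omega^2\le L$. The mean squared distance between two independent points of a cell is twice the variance of that cell. The variance is at most the mean squared distance to $c_n$, so $\E[\omega\xi]\le2\mu(\sC)$. Therefore
\[
t-2\mu(\sC)\le\E[\omega\,(t-\xi)_+]\le\big(L\,\E(t-\xi)_+^2\big)^{1/2}.
\]
Since $\E(t-\xi)_+^2=2\int_0^t(t-r)F(r)\,dr$, this is \eqref{eq:free}.
\end{proof}

\subsection{Additional analysis}

For squared error, optimizing Proposition~\ref{prop:main} over $\lambda$ gives
\begin{equation}\label{eq:RP}
R(D)\ge R_P(D):=\sup_{0<\lambda\le2}\Big\{J(\lambda D)+\frac N2\log\Big(\lambda-\frac{\lambda^2}4\Big)\Big\}\ge0 .
\end{equation}
Proposition~\ref{prop:K} shows that each constant here is optimal for the worst source. We now prove that $R_P$ is essentially the best bound obtainable from $M$ for each given source. The construction uses balls, which are nearly extremal for all $\lambda$ at once.

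\begin{lemma}\label{lem:ball}
Under squared error, let $F_\circ$ and $M_\circ$ be the PDD and its transform for the uniform law on a ball of squared radius $D$ in $\Real^N$. Let $0<\lambda\le2$ and $s=\frac{N(2-\lambda)}{D\lambda(4-\lambda)}$. Then
\[
F_\circ(\lambda D)\le e^{s\lambda D}M_\circ(s)\le b_N\Big(\lambda-\frac{\lambda^2}4\Big)^{N/2},
\qquad b_N=\Gamma\Big(1+\frac N2\Big)\Big(\frac{2e}N\Big)^{N/2}<\sqrt{5N}.
\]
\end{lemma}

\begin{proof}
The first inequality is Chernoff's bound. For the second, scale to $D=1$. Two unit balls whose centers are at squared distance $r<4$ intersect inside a ball of squared radius $1-r/4$. So $\|X_1-X_2\|_2^2$ has density at most $\frac N2r^{N/2-1}(1-r/4)^{N/2}$ on $(0,4)$. We have
\[
1-\frac r4\le\Big(1-\frac\lambda4\Big)e^{-(r-\lambda)/(4-\lambda)},\qquad s+\frac N{2(4-\lambda)}=\frac N{2\lambda}.
\]
Hence
\[
e^{s\lambda}M_\circ(s)\le\Big(1-\frac\lambda4\Big)^{N/2}\int_0^\infty\frac N2r^{N/2-1}e^{-N(r-\lambda)/(2\lambda)}\,dr=b_N\Big(\lambda-\frac{\lambda^2}4\Big)^{N/2}.
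\]
Stirling's inequality gives $b_N\le\sqrt{\pi N}\,e^{1/(6N)}<\sqrt{5N}$.
\end{proof}

\begin{proposition}\label{prop:twin}
Under squared error, let $\sD$ be any source on $\Real^N$, and let $D>0$ with $R(D)<\infty$. There is a source $\sD'$ on $\Real^N$ whose transform $M'$ and rate-distortion function $R'$ satisfy
\[
\frac{M(s)}{(1+R(D))^2}\le M'(s)\le\sqrt{5N}\,M(s)\quad\text{for all }s\ge0,
\qquad R'(D)\le R_P(D)+3 .
\]
\end{proposition}

\noindent\textbf{Remark.} Thus a lower bound on the rate that is valid for all sources whose transform agrees with $M$ within these factors cannot exceed $R_P(D)+3$.

\begin{proof}
Put $L=\lceil e^{R_P(D)}\rceil$. By \eqref{eq:RP},
\[
e^{-s\lambda D}(\lambda-\lambda^2/4)^{N/2}\le L\,M(s)\qquad\text{for all }s\ge0,\ 0<\lambda\le2 .
\]
As $\lambda$ runs through $(0,2]$, the value of $s$ in Lemma~\ref{lem:ball} runs through $[0,\infty)$. Hence $M_\circ(s)\le b_NLM(s)$ for every $s\ge0$.

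Let $\mathcal U$ be uniform on $L$ balls of squared radius $D$, any two of which are at squared distance at least $G>4D$. Since $M_\circ(s)\ge e^{-4sD}$,
\[
\sE_s(\mathcal U)\le\frac{M_\circ(s)}L+e^{-sG}\le b_N\big(1+Le^{-s(G-4D)}\big)M(s).
\]
Choose $s_0>0$ with $M(s_0)\ge1/2$. For $G$ large enough, the last display gives $\sE_s(\mathcal U)\le\sqrt{5N}M(s)$ for all $s\ge s_0$. The same bound holds for $s\le s_0$, because there $\sE_s(\mathcal U)\le1\le2M(s)$.

Set $\epsilon=1/(1+R(D))$ and $\sD'=\epsilon\sD+(1-\epsilon)\mathcal U$. Clearly $M'\ge\epsilon^2M$. The Gaussian kernel is positive definite, so $\sE_s$ is convex, and this gives $M'\le\sqrt{5N}M$.

To bound $R'(D)$, let $S$ indicate the component from which $X'\sim\sD'$ is drawn. On the component $\sD$, use a nearly optimal test channel at distortion $D$. On the component $\mathcal U$, output the center of the ball. The output $Y$ has mean distortion at most $D$, and $I(X';Y)\le H(S)+I(X';Y\mid S)$. Thus
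\[
R'(D)\le\log2+\epsilon R(D)+\log L\le R_P(D)+1+2\log2 . \qedhere
\]
\end{proof}

We finish with the power-law condition $F(r)\le\beta r^\alpha$ for all $r\ge0$, where $\alpha,\beta>0$. Under this condition, \cite[Lemma~1]{NCMM} bounds the error of random codebooks. The next two corollaries apply to all codes and to all codebooks, respectively.

\begin{corollary}[Non-asymptotic dimension bound]\label{cor:dim}
Let $\rho$ be a norm power and suppose $F(r)\le\beta r^\alpha$. Then, for all $D,\lambda>0$,
\[
R(D)\ge\alpha\log\frac{\alpha}{e\lambda D}-\log\big(\beta\,\Gamma(1+\alpha)\,K(\lambda)\big).
\]
\end{corollary}

\begin{proof}
We have $M(s)=s\int_0^\infty e^{-sr}F(r)\,dr\le\beta\,\Gamma(1+\alpha)s^{-\alpha}$. Take $s=\alpha/(\lambda D)$ in the definition of $J(\lambda D)$, and apply Proposition~\ref{prop:main}.
\end{proof}

Every $\alpha\in(0,d_P)$ satisfies the hypothesis for some $\beta$. Letting $D\to0$ and using the identity $d_I=\nu\lim_{D\to0}R(D)/\log(1/D)$ of \cite{KD}, we recover $\nu d_P\le d_I$.

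\begin{corollary}[Best constant for a power law]\label{cor:power}
Under squared error, suppose $F(r)\le\beta r^\alpha$. Then every codebook with $L$ codewords satisfies
\[
\mu(\sC)\ge c_\alpha(\beta L)^{-1/\alpha},\qquad
c_\alpha=\frac{\alpha}{2(\alpha+2)}\Big(\frac{2\alpha+2}{\alpha+2}\Big)^{1/\alpha}.
\]
For every $\alpha>0$, the constant $c_\alpha$ is the largest one that depends only on $\alpha$.
\end{corollary}

\begin{proof}
Put $\gamma=(2\alpha+2)/(\alpha+2)$, and take $t=(\gamma/(\beta L))^{1/\alpha}$ in \eqref{eq:free}. Then
\[
2L\int_0^t(t-r)F(r)\,dr\le\frac{2L\beta t^{\alpha+2}}{(\alpha+1)(\alpha+2)}=\Big(\frac{2t}{\alpha+2}\Big)^2,
\]
and the bound follows.

For optimality we use a mixture of balls of unequal sizes. Draw $r_1,r_2,\dots$ independently from the density $\frac12\alpha(\alpha+1)(\alpha+2)r^{\alpha-1}(1-r)^2$ on $(0,1)$. For $0\le r\le1$,
\[
\E\frac1{1-r_1}=\frac{\alpha+2}2,\qquad
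\E\frac{r_1}{1-r_1}=\frac\alpha2,\qquad
\E\frac{1\{r_1\le r\}}{(1-r_1)^2}=\frac{(\alpha+1)(\alpha+2)}2\,r^\alpha .
\]
Let $p_1,\dots,p_L$ be probabilities proportional to $1/(1-r_n)$. By the strong law of large numbers, almost surely as $L\to\infty$,
\[
\sum_np_nr_n\to\frac\alpha{\alpha+2},\qquad L\sum_{n:\,r_n\le r}p_n^2\to\gamma r^\alpha .
\]
The second convergence is uniform on $[0,1]$, because the functions are monotone and the limit is continuous.

Fix $\epsilon>0$. The function $r^\alpha-\min(r-\epsilon,1)^\alpha$ has a positive lower bound on $[\epsilon,\infty)$. We can therefore fix $L$ and $r_1,\dots,r_L$ such that
\begin{equation}\label{eq:weights}
\sum_np_nr_n\le\frac\alpha{\alpha+2}+\epsilon,\qquad
\sum_{n:\,r_n+\epsilon\le r}p_n^2\le\frac{\gamma r^\alpha}L\quad\text{for all }r\ge0 .
\end{equation}
Let the source put mass $p_n$ uniformly on a ball of squared radius $D_n=r_n/2+\epsilon$ in $\Real^N$. Place the balls at squared distance at least $G=(L/\epsilon)^{1/\alpha}$ from one another. Let $F_n$ be the PDD of the $n$th ball.

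Suppose $0<r<r_n+\epsilon$. Then $\lambda=r/D_n$ satisfies $\lambda\le r/\epsilon$ and $\lambda\le\lambda_0:=2(1+\epsilon)/(1+2\epsilon)<2$. For $N$ large, independently of $r$ and $n$, Lemma~\ref{lem:ball} gives
\[
F_n(r)\le\sqrt{5N}\,(\lambda_0-\lambda_0^2/4)^{N/2-\alpha}(r/\epsilon)^\alpha\le\epsilon r^\alpha/L .
\]
For $r<G$ we have $F(r)=\sum_np_n^2F_n(r)$, so \eqref{eq:weights} gives $F(r)\le(\gamma+\epsilon)r^\alpha/L$. For $r\ge G$ the same bound holds because $F\le1$. Thus the hypothesis holds with $\beta=(\gamma+\epsilon)/L$.

The codebook of centers has $\mu(\sC)\le\sum_np_nD_n$. Hence
\[
\mu(\sC)\,(\beta L)^{1/\alpha}\le\Big(\frac\alpha{2(\alpha+2)}+2\epsilon\Big)(\gamma+\epsilon)^{1/\alpha},
\]
and the right side tends to $c_\alpha$ as $\epsilon\to0$.
\end{proof}

\subsection{Empirical estimation of the bound}

One value of $M$ is enough to certify a lower bound on $R$. Fix $s>0$, and let $\hat M$ be the average of $e^{-s\rho}$ over $k$ independent pairs of samples. The summands lie in $[0,1]$. Put $a=k^{-1}\log(1/\delta)$. By the multiplicative Chernoff bound, with probability at least $1-\delta$,
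\[
M(s)-\hat M\le\sqrt{2aM(s)}\le M(s)/2+a .
\]
On this event, Proposition~\ref{prop:main} gives, for all $D$ and $\lambda$ at once,
\[
R(D)\ge-\log(2\hat M+2a)-s\lambda D-\log K(\lambda).
\]
As with the estimator of $F$ in \cite{NCMM}, the number of pairs needed grows exponentially with the rate to be certified.

\section{Numerical results}

We evaluate the bounds in closed form for $\sD=\mathcal N(0,I_N)$ under squared error. Here $M(s)=(1+4s)^{-N/2}$, so $J(Nr)=\frac N2\big(\frac r2-1-\log\frac r2\big)$ for $0<r\le2$. For $D=Nd$ with $0<d\le1$, the bound \eqref{eq:RP} becomes
\[
\frac{R_P(D)}N=\frac12\sup_{0<\lambda\le2}\Big\{\frac{\lambda d}2-1+\log\frac{4-\lambda}{2d}\Big\}
=\begin{cases}\frac12\log\frac2{ed},&d\le\frac12,\\[2pt] d-1-\log d,&d\ge\frac12.\end{cases}
\]
The table compares it with the earlier bound $J(2D)$ and with $R(D)=\frac N2\log\frac1d$, in bits per dimension.

\begin{center}
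\begin{tabular}{lcccc}
\toprule
$d$ & $0.75$ & $0.5$ & $0.25$ & $0.1$\\
\midrule
Earlier bound $J(2D)$ & $0.027$ & $0.139$ & $0.459$ & $1.012$\\
New bound $R_P(D)$ & $0.054$ & $0.279$ & $0.779$ & $1.440$\\
Shannon's $R(D)$ & $0.208$ & $0.500$ & $1.000$ & $1.661$\\
\bottomrule
\end{tabular}
\end{center}

For $d\ge1/2$ the new bound is exactly twice the earlier one. Its gap to $R(D)$ never exceeds $\frac12\log_2(e/2)\approx0.221$ bit per dimension. The gap of the earlier bound tends to $\frac12\log_2e\approx0.721$ bit as $d\to0$.

\section{Conclusions}

The PDD gives a lower bound on the rate of every code at every distortion level. For $\ell_p^p$ distortions we characterized the best constant per dimension in this bound, and showed that it equals the worst-case rate loss of codebooks drawn from the source. For squared error, the bound uses all the information in the Laplace transform of the PDD up to logarithmic terms, and the power-law bound for finite codebooks has the best dimension-free constant. We have not found a single-letter formula for $\kappa_p$ when $p>2$, nor the best constant in \eqref{eq:main} for a fixed dimension.

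\end{document}
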